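# The Exact Cost of Optimizing Loops and Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex objectives whose gradient is reached through a sequence of increasingly costly approximations. Beatson and Adams (2019) optimize such objectives with randomized telescope (RT) estimators, which they rank by the product of expected compute and second moment. We prove that the best value of this product determines the minimax error of *all* algorithms, including the leading constant. This holds under every compact convex set of constraints on the second moments of the approximations. In particular, the single sample estimator is exactly optimal when the differences are bounded, and Russian roulette is exactly optimal when the errors are bounded. Other weights can do much better on structured loops. For gradient descent inner loops with differences of order $n^{-p}$, the threshold for a $B^{-1/2}$ rate at budget $B$ falls from $p>3/2$ to $p>5/4$. An unbiased RT estimator needs negative weights to achieve this, and no algorithm lowers the threshold further.

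## 1 Introduction

Unrolled optimizers, recurrent models and numerical solvers produce approximate gradients $G_1,G_2,\dots$ of a loss $\mathcal L$, with cost $C(n)$ increasing in $n$. Beatson and Adams (2019) truncate this sequence at random and reweight the differences $\Delta_n=G_n-G_{n-1}$ to remove the bias. When $C(n)=n$ and $\|\Delta_n\|\le n^{-p}$ with $p>3/2$, they obtain error $O(B^{-1/2})$ from a budget $B$, whatever the length of the loop.

They analyze two weighting schemes, and suggest that other weights, other optimizers and predictive models of the limit might do better. Such changes often affect only constant factors, so a lower bound on the order of growth cannot assess them.

We give a lower bound with the exact constant. On a ball of radius $R$, the best worst-case error of any algorithm is
$$
(1+o(1))\,R\,\sqrt{\frac{\text{best worst-case (compute}\times\text{second moment) of an RT estimator}}{B}}.
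$$
The competing algorithms may be biased, nonlinear and adaptive, and may remember everything they have seen. The proof realizes any second-moment structure by weighted sums of order statistics, arranged so that compute reveals hidden directions at the same rate at every level.

Section 2 identifies the best RT estimator, and Section 3 sets out the optimization model. Section 4 gives the exact rates. Section 5 treats gradient descent loops, and Section 6 lists limitations. The algorithm is in Appendix A and the proofs are in Appendix B.

## 2 Optimal randomized truncation

### 2.1 Randomized telescopes with arbitrary weights

Let $G_1,\dots,G_H$ be square-integrable random vectors, with $G_0=0$ and $H<\infty$. Computing the first $n$ of them costs $C(n)$. The costs are integers with $0=C(0)<C(1)<\cdots$, and $c_n=C(n)-C(n-1)$. Norms are Euclidean unless marked.

An RT estimator draws $N\sim q$ independently and returns
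$$
\hat G=\sum_{n=1}^N W(n,N)\Delta_n,\qquad\text{where}\quad\sum_{N\ge n}q(N)W(n,N)=1\ \text{ for all }n. \tag{1}
$$
The single sample estimator (RT-SS) uses $W(n,N)=\mathbb 1\{n=N\}/q(N)$. Russian roulette (RT-RR) uses $W(n,N)=1/Q_n$, where $Q_n=\Pr(N\ge n)$.

Write $\hat C=\mathbb E\,C(N)$ and $\hat V=\mathbb E\|\hat G\|^2$. Beatson and Adams call $1/(\hat C\hat V)$ the *relative optimization efficiency* (ROE). It depends on the sequence only through the Gram matrix
$$M_{ij}=\mathbb E\langle G_i,G_j\rangle .$$
The pairwise distances that their tuning step estimates determine $M$.

For a sequence $r_0\ge\dots\ge r_H=0$, take the greatest convex minorant of the points $(C(n),r_n)$. Let $\underline r_n$ be its value at $C(n)$, and define
$$
s_n=\frac{\underline r_{n-1}-\underline r_n}{c_n},\qquad \phi(r)=\sum_{n=1}^H c_n\sqrt{s_n}.
$$
Note that $s_1\ge\dots\ge s_H\ge0$. Let $\bar G_n$ be the best mean-square prediction of $G_H$ by a linear combination of $G_1,\dots,G_n$ with scalar coefficients. Define
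$$\Phi(M)=\phi(r)\qquad\text{for } r_n=\mathbb E\|G_H-\bar G_n\|^2 .$$

**Proposition 2.1. The best RT estimator.** For every $M$, $\inf_{q,W}\hat C\hat V=\Phi(M)^2$. If $s_H>0$, the infimum is attained by applying RT-RR to the predictions $\bar G_n$ with $Q_n=\sqrt{s_n/s_1}$. For every nonempty compact convex set $\mathcal M$ of Gram matrices,
$$
\inf_{q,W}\ \max_{M\in\mathcal M}\hat C\hat V=\max_{M\in\mathcal M}\Phi(M)^2=:\Phi(\mathcal M)^2 .
$$

The lower bounds use a second description of $\Phi$. For a positive integer $\kappa$, call a sequence $a_1,a_2,\ldots\in\mathbb R^k$ a *$\kappa$-staircase* if:

- $a_n[j]=0$ whenever $j>\kappa C(n)$;
- its last term, or its limit, $w$ satisfies $w[1]\ge\dots\ge w[k]\ge0$.

**Proposition 2.2. Staircase representation.** Every $M$ is the Gram matrix of a 2-staircase in $\mathbb R^{2C(H)}$ with $\|w\|_1=\sqrt2\,\Phi(M)$.

### 2.2 A brief history of optimal truncation

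Randomized truncation goes back to von Neumann and Ulam. Rhee and Glynn (2015) computed the second moment of RT-RR and optimized its distribution. Kahalé (2019) expressed that optimum through a convex hull, and the formula for $\phi$ is his.

Replacing missing levels by regression predictions is familiar from missing-data theory (Robins et al., 1994). Schaden and Ullmann (2020) optimize over all linear multilevel estimators. Proposition 2.1 is close to a combination of these ideas. Our contribution is to show that this quantity also constrains arbitrary optimization algorithms.

## 3 Optimizing loops and limits on a budget

### 3.1 Problems and algorithms

Let $\mathcal K\subset\mathbb R^d$ be the ball of radius $R$ about the origin. A *problem* consists of a continuous convex loss $\mathcal L$ on $\mathcal K$ and random vectors $G_n(\theta;\xi)$. Let $G=G_H$, or the $L^2$ limit of $G_n$ if $H=\infty$. We require $\mathbb E\,G(\theta;\xi)$ to be a subgradient of $\mathcal L$ at $\theta$. The problem is *noiseless* if nothing depends on $\xi$.

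An algorithm may open a *run* at any $\theta\in\mathcal K$, which draws a fresh $\xi$ and reveals $G_1(\theta;\xi)$ at cost $c_1$. At any later time it may advance any run from level $n-1$ to level $n$, paying $c_n$ to see $G_n(\theta;\xi)$. It may be randomized, and all other computation is free. After spending at most an integer budget $B\ge1$, it outputs $\hat\theta\in\mathcal K$.

The minimax error of a class of problems is
$$
\mathcal E(B)=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \mathbb E\big[\mathcal L(\hat\theta)-\min_{\mathcal K}\mathcal L\big].
$$

### 3.2 Related work in optimization

Hu et al. (2024) derive rates for multilevel gradient methods. Paing and Jacot (2026) study oracles for which accuracy $\delta$ costs $\delta^{-\gamma}$, and prove bounds that match up to a factor depending on $\gamma$ when $\gamma>2$. These results concern orders of growth under norm bounds.

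For a single noiseless level, the exact constant is known (Drori and Teboulle, 2016). We know of no earlier exact constant, valid against all algorithms, for several levels with different costs.

Our hard problems generalize the maximum of linear forms used by Nemirovski and Yudin (1983). We hide their directions by a random rotation, as in Woodworth and Srebro (2016).

The upper bound in Section 5 uses classical polynomial acceleration (Hanke, 1991), and the lower bound uses a tridiagonal quadratic in the manner of Nesterov (2004). Han et al. (2018) combined Chebyshev expansions with random truncation in a setting with geometric decay.

## 4 Exact convergence rates

### 4.1 The ROE determines the minimax error

Fix $H<\infty$ and a nonempty compact convex set $\mathcal M$ of Gram matrices. Consider all problems whose Gram matrix lies in $\mathcal M$ at every $\theta$. The set may consist of a single matrix, in which case the algorithm knows all the second moments $M_{ij}$ in advance.

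**Theorem 4.1. Exact minimax error.** For every $B$,
$$
\frac{R\,\Phi(\mathcal M)}{\sqrt{B+C(H)}}\ \le\ \mathcal E(B)\ \le\ \Big(1+\frac{C(H)}B\Big)\frac{R\,\Phi(\mathcal M)}{\sqrt{B+C(H)}} .
$$
Averaged SGD with a fixed RT estimator comes arbitrarily close to the upper bound. The lower bound holds on noiseless problems, even if runs also return the approximate losses.

Thus, once the budget covers many full unrolls, neither a different optimizer nor a learned model of the limit can save a fixed fraction of the worst-case compute.

The hard problems are as follows. Take a staircase, random orthonormal vectors $u_1,\dots,u_m$ and a small $\gamma>0$. Put $x_i(\theta)=\langle u_i,\theta\rangle-i\gamma$. Let $\sigma$ sort these numbers in decreasing order, breaking ties by index, and set
$$
\mathcal L_n(\theta)=\sum_{j=1}^k a_n[j]\,x_{\sigma(j)}(\theta),\qquad G_n(\theta)=\sum_{j=1}^k a_n[j]\,u_{\sigma(j)}. \tag{2}
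$$
Define $\mathcal L$ and $G$ in the same way using $w$. Away from ties, $G_n=\nabla\mathcal L_n$. A run of cost $C(n)$ reveals at most $\kappa C(n)$ directions, and the loss cannot fall appreciably below zero while $k$ directions remain hidden.

These losses are piecewise affine. Beatson and Adams derive the ROE for smooth losses with random gradients, and the same constant applies there.

**Theorem 4.2. Smooth losses.** Restrict the class to losses with $L$-Lipschitz gradient, for any $L>0$. Then for every integer $h\ge C(H)$,
$$
\mathcal E(B)\ge\frac{R\,\Phi(\mathcal M)}{\sqrt{B+h}}-\frac{\Phi(\mathcal M)^2}{2Lh}.
$$
Taking $h=\lceil B^{3/4}\rceil$ shows that $\sqrt B\,\mathcal E(B)\to R\,\Phi(\mathcal M)$ for this class too.

### 4.2 Choosing between RT-SS and RT-RR

Each standard estimator is the exact solution under one of the two usual convergence assumptions.

**Theorem 4.3. Optimality of RT-SS under bounded differences.** For the class $\mathbb E\|\Delta_n\|^2\le\psi_n^2$, with $\psi_n>0$ and $H<\infty$,
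$$\Phi(\mathcal M)=\sum_{n=1}^H\psi_n\sqrt{C(n)} .$$
RT-SS with $q(n)\propto\psi_n/\sqrt{C(n)}$ attains this value. If instead $H=\infty$, $C(n)=n$ and $\psi_n=n^{-p}$, then as $B\to\infty$,
$$
\mathcal E(B)\sim\frac{R\,\zeta(p-\frac12)}{\sqrt B}\quad(p>\tfrac32),\qquad\qquad
\mathcal E(B)\sim\frac{R\ln B}{\sqrt B}\quad(p=\tfrac32).
$$

The distribution $q(n)\propto n^{-p-1/2}$ chosen by Beatson and Adams therefore cannot be improved, even by a constant factor.

Their Theorem 5.1 also asserts that RT-SS has the least worst-case variance for every *fixed* $q$. That statement is too strong, and we do not use it. With $H=2$, uniform $q$, $\Delta_2=0$ and $\Delta_1$ centered with variance 1, RT-SS has variance 2 and RT-RR has variance 1.

**Theorem 4.4. Optimality of RT-RR under bounded errors.** For the class $\mathbb E\|G_H-G_n\|^2\le\delta_n^2$, with $\delta_0\ge\dots\ge\delta_H=0$,
$$\Phi(\mathcal M)=\phi(\delta_0^2,\dots,\delta_H^2).$$
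RT-RR on the original sequence attains or approaches this value. No independence assumption is needed.

## 5 RT estimators for gradient descent loops

Suppose the inner loop runs gradient descent on $\frac12z^\top Az-\langle y(\theta),z\rangle$, with unit step and $z_0=0$, and let $\mathcal L_n=\langle v,z_n\rangle$. Then $\Delta_n=UJ^{n-1}v$, where $J=I-A$ and $U$ is the transposed Jacobian of $y$. The Neumann series for an implicit gradient has the same form.

For $p>1$, let $\mathcal Q_p$ be the class of noiseless problems with $H=\infty$ and $C(n)=n$ such that, at every $\theta$,
$$
\Delta_n=UJ^{n-1}v,\qquad\|U\|_{\rm op}\le1,\qquad 0\preceq J\preceq I,\qquad\|J^{n-1}v\|\le n^{-p}.
$$
Here $J$ is symmetric. The triple $(U,J,v)$ is unknown and may depend on $\theta$. Below, $\asymp$ and $\lesssim$ hide constants that depend only on $p$.

**Theorem 5.1. The threshold is $5/4$.** On $\mathcal Q_p$, for $B\ge2$,
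$$
\mathcal E(B)\asymp\frac R{\sqrt B}\sum_{n=1}^Bn^{3/2-2p}\asymp R\cdot
\begin{cases}
B^{-1/2}, & p>5/4,\\
B^{-1/2}\ln B, & p=5/4,\\
B^{-2(p-1)}, & 1<p<5/4.
\end{cases}
$$
The lower bound holds for inner loops that run gradient descent on a quadratic, as above.

**Theorem 5.2. Negative weights are necessary.** Let $5/4<p\le3/2$. Some estimator of the form $\sum_{n\le N}W(n,N)\Delta_n$ is unbiased on $\mathcal Q_p$ and has $\hat C<\infty$ and $\sup_{\mathcal Q_p}\hat V<\infty$. No estimator with $W\ge0$ has all three properties.

RT-SS and RT-RR have nonnegative weights, and so do their versions on any subsequence. No tuning of these estimators reaches the range in Theorem 5.2.

## 6 Limitations and future work

**Dimension and convexity.** The lower bounds use a dimension that grows with $B$. We do not determine the constant in fixed dimension or for nonconvex losses.

**Compute reuse.** We assume that reaching level $n$ also provides the lower levels. Without reuse the lower bounds remain valid, and RT-SS at most doubles in cost, but the exact constant is open.

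**Loops.** Theorem 5.1 gives orders of growth only, and its algorithms observe the loop only through its outputs. Its extrapolation has large coefficients, so it is sensitive to noise and rounding.

## 7 Conclusion

Under any compact convex second-moment assumption, the family (1) contains estimators that make SGD asymptotically minimax with the right constant. Bounded differences select RT-SS, and bounded errors select RT-RR. On gradient descent loops, signed weights lower the required decay exponent to exactly $5/4$.

## References

- Beatson, A. and Adams, R. P. Efficient optimization of loops and limits with randomized telescoping sums. *ICML*, 2019.
- Drori, Y. and Teboulle, M. An optimal variant of Kelley's cutting-plane method. *Math. Program.*, 2016.
- Han, I., Avron, H., and Shin, J. Stochastic Chebyshev gradient descent for spectral optimization. *NeurIPS*, 2018.
- Hanke, M. Accelerated Landweber iterations for the solution of ill-posed equations. *Numer. Math.*, 1991.
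- Hu, Y., Wang, J., Chen, X., and He, N. Multi-level Monte-Carlo gradient methods for stochastic optimization with biased oracles. arXiv:2408.11084, 2024.
- Kahalé, N. Optimal unbiased estimators via convex hulls. arXiv:1909.02876, 2019.
- Madow, W. G. On the theory of systematic sampling, II. *Ann. Math. Statist.*, 1949.
- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Paing, A. and Jacot, A. Convex optimization is free when accuracy is expensive. arXiv:2609.35418, 2026.
- Rhee, C.-H. and Glynn, P. W. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
- Robins, J. M., Rotnitzky, A., and Zhao, L. P. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.
- Schaden, D. and Ullmann, E. On multilevel best linear unbiased estimators. *SIAM/ASA J. Uncertain. Quantif.*, 2020.
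- Sion, M. On general minimax theorems. *Pacific J. Math.*, 1958.
- Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

## A Algorithm pseudocode

**Algorithm 1. SGD with a hard budget.** The inputs are a budget $B$ and an estimator $(q,W)$ with mean cost $\hat C$, largest cost at most $C_{\max}$ and second moment at most $V$.

1. Set $T=(B+C_{\max})/\hat C$, $\eta=R/\sqrt{VT}$, $\theta_1=0$ and $B_0=0$.
2. For $t=1,2,\dots$:
   - Draw $N_t\sim q$ and set $B_t=B_{t-1}+C(N_t)$.
   - If $B_t>B$, set $\tau=t$ and go to step 3.
   - Otherwise run to level $N_t$ at $\theta_t$, form $\hat G_t$, and set $\theta_{t+1}=\mathrm{Proj}_{\mathcal K}(\theta_t-\eta\hat G_t)$.
3. Return $\hat\theta=B_\tau^{-1}\sum_{t\le\tau}C(N_t)\theta_t$.

## B Proofs

### B.1 Proofs for section 2

#### B.1.1 Two bounds on estimators

For RT-RR, $\hat V=\sum_{i,j}\mathbb E\langle\Delta_i,\Delta_j\rangle/Q_{\min(i,j)}$. With the convention $1/Q_0=0$, regrouping gives the known identities
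$$
\hat C=\sum_{n=1}^Hc_nQ_n,\qquad
\hat V=\sum_{n=0}^{H-1}\Big(\frac1{Q_{n+1}}-\frac1{Q_n}\Big)\mathbb E\|G_H-G_n\|^2. \tag{3}
$$

Suppose $\mathbb E\|G_H-G_n\|^2\le r_n$, and take $Q_n=\sqrt{(s_n+\epsilon)/(s_1+\epsilon)}$. The coefficients in $\hat V$ are nonnegative. They vanish except at $n=0$ and at corners of the minorant, where $r_n=\underline r_n$. Summation by parts gives $\hat V\le\sum_nc_ns_n/Q_n$, so
$$
\hat C\hat V\le\Big(\sum_nc_n\sqrt{s_n+\epsilon}\Big)^2\ \longrightarrow\ \phi(r)^2\qquad(\epsilon\downarrow0). \tag{4}
$$
If $s_H>0$, we may take $\epsilon=0$.

Next, apply any RT estimator to a $\kappa$-staircase with Gram matrix $M$. Its output $\hat a$ has mean $w$ and at most $\kappa C(N)$ nonzero entries. Two applications of Cauchy–Schwarz give
$$
\|w\|_1\le\mathbb E\|\hat a\|_1\le\mathbb E\big[\sqrt{\kappa C(N)}\,\|\hat a\|\big]\le\sqrt{\kappa\,\hat C\hat V}. \tag{5}
$$

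#### B.1.2 Proposition 2.2

*Proof.* Apply Gram–Schmidt to $G_1,\dots,G_H$ in $L^2$, using a zero vector whenever a term lies in the span of its predecessors. This gives a lower triangular $\Gamma$ with $\Gamma\Gamma^\top=M$. The entries $b_n=\Gamma_{Hn}$ of its last row satisfy $b_n^2=r_{n-1}-r_n$.

Split the $2C(H)$ coordinates into consecutive blocks of sizes $2c_n$, and let $w$ equal $\sqrt{s_n/2}$ on block $n$. Then $w$ is nonnegative and nonincreasing, and $\|w\|_1=\sqrt2\,\Phi(M)$. Its restriction $w^{(n)}$ to the first $n$ blocks satisfies
$$
\|w^{(n)}\|^2=r_0-\underline r_n\ \ge\ r_0-r_n=\sum_{i\le n}b_i^2, \tag{6}
$$
with equality at $n=H$.

We construct orthonormal vectors $e_1,\dots,e_H$ such that $e_n$ is supported on the first $n$ blocks and $\langle e_n,w\rangle=b_n$. Given $e_1,\dots,e_{n-1}$, put
$$y=w^{(n)}-\sum_{i<n}b_ie_i .$$
This vector is orthogonal to the earlier $e_i$, and $\langle y,w\rangle=\|y\|^2\ge b_n^2$ by (6).

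Choose a unit vector $f$ supported on block $n$ whose entries sum to zero. It is orthogonal to $w$, to $y$ and to the earlier $e_i$. Then
$$
e_n=\frac{b_n}{\|y\|^2}\,y+\sqrt{1-\frac{b_n^2}{\|y\|^2}}\;f
$$
has the required properties. If $y=0$, then $b_n=0$ and we take $e_n=f$.

The vectors $a_n=\sum_{i\le n}\Gamma_{ni}e_i$ have Gram matrix $M$ and the required supports. Finally, $a_H=\sum_ib_ie_i$ is an orthogonal projection of $w$. It has the same norm as $w$ by the equality in (6), so $a_H=w$. ∎

#### B.1.3 Proposition 2.1

*Proof.* Take $\bar G_H=G_H$. Then RT-RR applied to the sequence $\bar G_n$ has the form (1), and (4) gives $\inf\hat C\hat V\le\Phi(M)^2$. Proposition 2.2 and (5) give the reverse inequality.

For the last claim, write $\hat G=q(N)^{-1}\sum_{i\le N}\rho_N[i]G_i$. Condition (1) says that $\sum_N\rho_N$ is the $H$th coordinate vector.

We may assume that $q>0$. Indeed, mixing $q$ with the uniform distribution with weight $\epsilon$, while keeping $\rho$ fixed, multiplies $\hat V$ by at most $1/(1-\epsilon)$ and adds at most $\epsilon C(H)$ to $\hat C$.

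Put $t_N=q(N)/\hat C$. These vectors range over the convex set $\{t>0:\sum_Nt_NC(N)=1\}$, and
$$\hat C\hat V=\sum_N\frac{\rho_N^\top M\rho_N}{t_N}.$$
This function is continuous, jointly convex in $(t,\rho)$ and linear in $M$. Sion's theorem (1958) allows the infimum and supremum of a continuous convex–concave function on a product of convex sets to be exchanged when one of the sets is compact. This proves the identity. The maximum of $\Phi^2$ is attained because an infimum of linear functions is upper semicontinuous. ∎

### B.2 Proofs for section 4

#### B.2.1 The upper bound

**Lemma B.1.** Suppose that $\mathbb E\|\hat G\|^2\le V$ and $\|\mathbb E\hat G-\mathbb EG\|\le b$ at every $\theta$. Then Algorithm 1 spends at most $B$ and has expected error at most
$$
\Big(1+\frac{C_{\max}}B\Big)\bigg(R\sqrt{\frac{\hat CV}{B+C_{\max}}}+2Rb\bigg).
$$

*Proof.* The algorithm spends $B_{\tau-1}\le B$. For the analysis, imagine that step $\tau$ is also carried out. Let $\theta^\star$ be a minimizer. Since projection is nonexpansive,
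$$
\sum_{t\le\tau}\langle\hat G_t,\theta_t-\theta^\star\rangle\le\frac{R^2}{2\eta}+\frac\eta2\sum_{t\le\tau}\|\hat G_t\|^2 .
$$
We have $\tau\le B+1$. Both $\theta_t$ and the event $\{\tau\ge t\}$ are determined before $(N_t,\xi_t)$ is drawn. Hence $\hat C\,\mathbb E\tau=\mathbb EB_\tau\le B+C_{\max}$, so $\mathbb E\tau\le T$. Writing $g_t=\mathcal L(\theta_t)-\mathcal L(\theta^\star)\ge0$, we obtain
$$
\mathbb E\sum_{t\le\tau}g_t\le\frac{R^2}{2\eta}+\frac{\eta VT}2+2RbT=R\sqrt{VT}+2RbT .
$$
By convexity and $B_\tau>B$, the expected error is at most
$$\frac1B\,\mathbb E\sum_{t\le\tau}C(N_t)g_t=\frac{\hat C}B\,\mathbb E\sum_{t\le\tau}g_t .$$
Substituting the value of $T$ completes the proof. ∎

#### B.2.2 The lower bound

**Lemma B.2.** Fix a $\kappa$-staircase in $\mathbb R^k$ and let $m=\kappa B+k$. Then (2) defines a noiseless problem that has the Gram matrix of the staircase at every $\theta$. Any class containing these problems for all $d$, $\gamma$ and $(u_i)$ satisfies
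$$\mathcal E(B)\ge\frac{R\,\|w\|_1}{\sqrt{\kappa B+k}},$$
even if runs also return $\mathcal L_n$.

*Proof.* The Gram matrix is preserved because the $u_{\sigma(j)}$ are orthonormal. Since $w$ is nonnegative and nonincreasing, $\mathcal L$ is the maximum of $\sum_jw[j]x_{i_j}$ over distinct indices $i_1,\dots,i_k$. So $\mathcal L$ is convex and $G$ is a subgradient. Evaluating at $-R\sum_iu_i/\sqrt m$ gives
$$\min_{\mathcal K}\mathcal L\le-R\|w\|_1/\sqrt m. \tag{7}$$

*Reduction to peeks.* A *peek* specifies a point $\theta$ and a set $X$ of indices returned by earlier peeks. It returns the least index $i\notin X$ maximizing $x_i(\theta)$, together with $u_i$.

The first $n$ levels of a run, including the losses, are determined by $\sigma(j)$ and $u_{\sigma(j)}$ for $j\le\min(k,\kappa C(n))$. Advancing a run to level $n$ therefore needs at most $\kappa c_n$ new peeks. So any algorithm can be simulated with exactly $\kappa B$ peeks, after padding. Let $\theta_t$ be the point used in peek $t$, and let $\theta_{\kappa B+1}$ be the output.

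*An idealized execution.* Draw $(u_i)$ uniformly among orthonormal families. Consider the execution in which peek $t$ maximizes only over $\{1,\dots,t\}\setminus X$. This set contains $t$, because earlier peeks returned smaller indices.

In this execution, $\theta_t$ depends only on the algorithm's random seed and on $u_1,\dots,u_{t-1}$. Given these, each $u_i$ with $i\ge t$ is a uniform unit vector in their orthogonal complement. Thus $\mathbb E\langle u_i,\theta_t\rangle^2\le R^2/(d-m)$. By Chebyshev's inequality and a union bound, the event
$$
F=\big\{|\langle u_i,\theta_t\rangle|<\gamma/2\ \text{ for all }t\le\kappa B+1\text{ and }t\le i\le m\big\}
$$
has probability at least $1-4m^2R^2/(\gamma^2(d-m))$.

*Conclusion.* On $F$ we have $x_t(\theta_t)>x_i(\theta_t)$ for all $i>t$. By induction, the idealized and real executions then coincide. Also on $F$, the $k$ indices $i>\kappa B$ satisfy $x_i(\hat\theta)\ge-(m+1)\gamma$, so
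$$\mathcal L(\hat\theta)\ge-(m+1)\gamma\|w\|_1 .$$
The error is nonnegative off $F$. By (7), the expected error averaged over $(u_i)$ is at least
$$\Pr(F)\,\|w\|_1\big(R/\sqrt m-(m+1)\gamma\big).$$
Let $d\to\infty$ and then $\gamma\to0$. ∎

#### B.2.3 Theorem 4.1

*Proof.* For the upper bound, combine Proposition 2.1 with Lemma B.1, taking $b=0$ and $C_{\max}=C(H)$. For the lower bound, choose $M\in\mathcal M$ maximizing $\Phi$. Apply Lemma B.2 to the staircase of Proposition 2.2, with $\kappa=2$ and $k=2C(H)$. ∎

#### B.2.4 Theorem 4.2

*Proof.* Use the same staircase, and put $\omega=\|w\|_1=\sqrt2\,\Phi(\mathcal M)$, which we may assume is positive. Let $k=2C(H)$, $m=2(B+h)$ and $x_i=\langle u_i,\theta\rangle$, with $(u_i)$ random as before. Let $\Pi$ be the set of probability vectors in $\mathbb R^m$ with all entries at most $1/k$. Define
$$
\mathcal L(\theta)=\max_{\pi\in\Pi}\Big\{\omega\langle\pi,x\rangle-\frac{\omega^2}{2L}\|\pi\|^2\Big\}.
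$$
The maximizer is $\pi(x)=\mathrm{Proj}_\Pi(Lx/\omega)$. So $\mathcal L$ is convex, and its gradient $\omega\sum_i\pi_i(x)u_i$ is $L$-Lipschitz. As in (7), $\min_{\mathcal K}\mathcal L\le-\omega R/\sqrt m$.

*The gradients.* We use systematic sampling (Madow, 1949). Cut $[0,1)$ into consecutive half-open intervals of lengths $\pi_1(x),\dots,\pi_m(x)$. For $\xi$ uniform on $[0,1)$ and $j\le k$, let $\sigma(j)$ index the interval containing $\xi+j/k$ modulo 1. These $k$ indices are distinct, and each has law $\pi(x)$. Hence the vectors $G_n=\sum_ja_n[j]u_{\sigma(j)}$ have Gram matrix $M$, and $\mathbb EG_H=\nabla\mathcal L$.

*An idealized execution.* Say that a run at level $n$ has *revealed* the indices $\sigma(j)$ with $j\le2C(n)$. At most $2B$ indices are revealed in total. In the idealized execution, each run computes $\sigma$ from $\tilde x$, which is $x$ with zeros at all indices still unrevealed when the run is opened.

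Condition on the algorithm's seed and on all the $\xi$'s. Each query point, and each choice of an index to reveal, is then a function of the vectors already revealed. By induction, the unrevealed vectors remain a uniform orthonormal family in the orthogonal complement of the revealed ones. So at each query, and at the output,
$$\mathbb E\|x-\tilde x\|^2\le mR^2/(d-m).$$

Replacing $x$ by $\tilde x$ moves each interval endpoint by at most $\sqrt m\,(L/\omega)\|x-\tilde x\|$. The $\xi$ of a new run is independent of its $(x,\tilde x)$. The two versions of $\sigma$ therefore differ with probability at most $km^{3/2}(L/\omega)\,\mathbb E\|x-\tilde x\|$. There are at most $B$ runs, so the real and idealized executions coincide with probability tending to one as $d\to\infty$.

*Conclusion.* At the output, the uniform distribution on $2h\ge k$ unrevealed indices lies in $\Pi$. Thus
$$\mathcal L(\hat\theta)\ge-\omega\|x-\tilde x\|-\frac{\omega^2}{4Lh}.$$
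Letting $d\to\infty$ gives $\mathcal E(B)\ge\omega R/\sqrt m-\omega^2/(4Lh)$, which is the claim. The upper bound of Theorem 4.1 also applies to this smaller class. ∎

#### B.2.5 Theorem 4.3

*Proof.* RT-SS has $\hat V\le\sum_n\psi_n^2/q(n)$. The stated $q$ gives $\hat C\hat V\le(\sum_n\psi_n\sqrt{C(n)})^2$.

Conversely, let $a_n-a_{n-1}$ equal $\psi_n/\sqrt{C(n)}$ on the first $C(n)$ coordinates and zero elsewhere, with $a_0=0$. This is a 1-staircase whose Gram matrix lies in the class, and $\|w\|_1=\sum_n\psi_n\sqrt{C(n)}$. Inequality (5) and Proposition 2.1 give the value of $\Phi(\mathcal M)$.

For $H=\infty$, let $H'=\lceil B/\ln B\rceil$. Problems with $\Delta_n=0$ for $n>H'$ belong to the class, so Theorem 4.1 gives
$$\mathcal E(B)\ge(1-o(1))\,\frac R{\sqrt B}\sum_{n\le H'}n^{1/2-p}.$$
RT-SS on the first $H'$ levels has bias at most $\sum_{n>H'}n^{-p}$. This is $o(B^{-1/2})$ for $p>3/2$, and $O(\sqrt{(\ln B)/B})$ for $p=3/2$. In both cases Lemma B.1 matches the lower bound. ∎

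#### B.2.6 Theorem 4.4

*Proof.* The upper bound is (4) with $r_n=\delta_n^2$. For the lower bound, take orthogonal differences with $\|\Delta_n\|^2=\delta_{n-1}^2-\delta_n^2$. This sequence lies in the class, and it has $\bar G_n=G_n$ and $r_n=\delta_n^2$. ∎

### B.3 Proofs for section 5

#### B.3.1 Theorem 5.1

*Proof.* It suffices to treat $1<p<3/2$. For larger $p$, the upper bound follows from $\mathcal Q_p\subset\mathcal Q_{4/3}$, and the lower bound follows from Lemma B.2 with $k=1$, $J=0$ and $v=1$. Put
$$\alpha=p-1\in(0,\tfrac12),\qquad\beta=2\alpha+\tfrac12\in(\tfrac12,\tfrac32),\qquad Z_B=\sum_{n\le B}n^{-\beta}.$$
We must show that $\mathcal E(B)\asymp RZ_B/\sqrt B$.

*Upper bound.* Let $\bar v=\sum_{i\ge0}J^iv$. Then $G-G_n=UJ^n\bar v$ and $\|J^n\bar v\|\lesssim(n+1)^{-\alpha}$. Let $\nu$ be the spectral measure of $I-J$ at $\bar v$. For $0<s\le1/2$, taking $n=\lfloor1/s\rfloor$ gives
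$$\nu([0,s])\le16\|J^n\bar v\|^2\lesssim s^{2\alpha}.$$
The bound $\nu([0,s])\lesssim s^{2\alpha}$ also holds for $s>1/2$, because $\|\bar v\|\lesssim1$.

Define the polynomial $P_n(t)=\sum_{i=0}^nP_{n,i}t^i$ by
$$P_n(\cos^2\vartheta)=\frac{\sin((2n+1)\vartheta)}{(2n+1)\sin\vartheta}.$$
It satisfies $P_n(1)=1$ and $P_n(1-\lambda)^2\le\min\{1,(2n+1)^{-2}\lambda^{-1}\}$ for $\lambda\in[0,1]$.

Set $\tilde G_n=\sum_iP_{n,i}G_i$, so that $\tilde G_0=0$ and $G-\tilde G_n=UP_n(J)\bar v$. Integrating over level sets and using $2\alpha<1$,
$$
\|G-\tilde G_n\|^2\le\int_0^1\nu\Big(\Big[0,\frac1{(2n+1)^2t}\Big]\Big)dt\lesssim(n+1)^{-4\alpha}. \tag{8}
$$

Apply RT-RR to $\tilde G_1,\dots,\tilde G_B$ with $Q_n=n^{-\beta}$. By (3) and (8),
$$\hat C=Z_B,\qquad\hat V\lesssim\sum_{n\le B}n^{\beta-1-4\alpha}=Z_B .$$
The bias is $\lesssim B^{-2\alpha}\le Z_B/\sqrt B$. Lemma B.1 with $C_{\max}=B$ gives the upper bound.

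*Lower bound.* We construct a loop whose partial sums form a staircase. Let $k=B+1$ and $w[j]=j^{-\beta}$. Let $\Lambda$ be the Laplacian of the path on $k$ vertices, so that $0\preceq\Lambda\preceq4I$.

Define a diagonal matrix $D$ by $D_1=1$ and $D_j=-(\Lambda w)[j]/w[j]$ for $j\ge2$. Explicitly,
$$
D_j=(1-\tfrac1j)^{-\beta}+(1+\tfrac1j)^{-\beta}-2\ \ge\ \frac{\beta(\beta+1)}{j^2}\quad(1<j<k),\qquad
D_k=(1-\tfrac1k)^{-\beta}-1\ \ge\ \frac\beta k .
$$
Both expressions are at most $2^\beta-1<2$. Hence $1/(2j^2)\le D_j\le2$ for all $j$, and $A=(\Lambda+D)/6$ satisfies
$$\mathrm{diag}\big(1/(12j^2)\big)\preceq A\preceq I .$$

Put $J=I-A$ and $v=Aw$. By the choice of $D$, the vector $v$ is supported on the first coordinate. Since $J$ is tridiagonal, $a_n=\sum_{i<n}J^iv$ is supported on the first $n$ coordinates. Also $a_n\to A^{-1}v=w$, so $(a_n)$ is a 1-staircase.

It remains to check the decay of $J^nv$. For $n\ge1$, write $w=w'+w''$, where $w'$ keeps the coordinates $j\le\sqrt n$. Then
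$$\|J^nw''\|^2\le\sum_{j>\sqrt n}j^{-2\beta}\lesssim n^{-2\alpha}.$$
The inequality $\lambda(1-\lambda)^n\le1/(n+1)$ on $[0,1]$ gives $J^{2n}\preceq A^{-1}/n$. Since $A^{-1}\preceq\mathrm{diag}(12j^2)$,
$$\|J^nw'\|^2\le\frac{12}n\sum_{j\le\sqrt n}j^{2-2\beta}\lesssim n^{-2\alpha}.$$
Together with $\|w\|\lesssim1$, these bounds show that $\|J^nw\|\lesssim(n+1)^{-\alpha}$ for all $n\ge0$. Therefore
$$\|J^nv\|\le\|AJ^{\lceil n/2\rceil}\|_{\rm op}\,\|J^{\lfloor n/2\rfloor}w\|\lesssim(n+1)^{-p}.$$
The constants do not depend on $k$. After scaling $v$ and $w$ by a constant depending only on $p$, we have $\|J^{n-1}v\|\le n^{-p}$.

For this staircase, problem (2) has $\Delta_n=UJ^{n-1}v$, where $U$ has the orthonormal columns $u_{\sigma(j)}$. So it lies in $\mathcal Q_p$. It is exactly the gradient descent loop of Section 5 with $y(\theta)=(x_{\sigma(j)}(\theta))_{j\le k}$. Lemma B.2 gives
$$\mathcal E(B)\ge\frac{R\|w\|_1}{\sqrt{2B+1}}\gtrsim\frac{RZ_B}{\sqrt B}.\qquad∎$$

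#### B.3.2 Theorem 5.2

*Proof. Existence.* Since $\mathcal Q_{3/2}\subset\mathcal Q_{4/3}$, we may assume that $5/4<p<3/2$. Then $\beta>1$. Apply RT-RR to the whole sequence $\tilde G_n$ with $Q_n=n^{-\beta}$, which has finite expected cost.

The truncations of this estimator at level $B$ have second moments $\lesssim Z_\infty<\infty$ and means $\tilde G_B\to G$. They equal the full estimator once $B\ge N$. Fatou's lemma bounds its second moment, and uniform integrability shows that its mean is $G$.

*Impossibility.* Suppose that $W\ge0$ and that the estimator is unbiased on $\mathcal Q_p$. We test it on linear losses, for which $(U,J,v)$ is constant. Taking scalars $U=1$ and $J=t\in[0,1)$, with $v>0$ small, gives
$$\sum_nt^{n-1}\sum_{N\ge n}q(N)W(n,N)=\frac1{1-t}.$$
Comparing coefficients yields condition (1).

Now fix $\ell$, and use coordinates $i=0,\dots,\ell$. Take $U=I$, $J=\mathrm{diag}(1-2^{-i-1})$ and $v[i]=\epsilon2^{-pi}$. Splitting the following sum at $2^i\approx n$ gives
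$$\|J^{n-1}v\|^2\le\epsilon^2\sum_{i\ge0}4^{-pi}e^{-(n-1)2^{-i}}\lesssim\epsilon^2n^{-2p}.$$
So the problem lies in $\mathcal Q_p$ for some $\epsilon>0$ that does not depend on $\ell$.

Define
$$Y_i=\sum_{2^i\le n<2^{i+1}}W(n,N)\,\mathbb 1\{n\le N\}.$$
It has mean $2^i$ and vanishes unless $N\ge2^i$, so $\mathbb EY_i^2\ge4^i/Q_{2^i}$.

All coordinates of all the $\Delta_n$ are nonnegative, and $\Delta_n[i]\ge\epsilon2^{-pi}/4$ for $n<2^{i+1}$. Since $W\ge0$, it follows that $\hat G[i]\ge\epsilon2^{-pi}Y_i/4$. Also $\hat C=\mathbb EN\ge\frac12\sum_i2^iQ_{2^i}$. By Cauchy–Schwarz,
$$
\hat C\hat V\ \ge\ \frac{\epsilon^2}{32}\Big(\sum_{i\le\ell}2^iQ_{2^i}\Big)\Big(\sum_{i\le\ell}\frac{4^{(1-p)i}}{Q_{2^i}}\Big)\ \ge\ \frac{\epsilon^2}{32}\Big(\sum_{i\le\ell}2^{(3/2-p)i}\Big)^2 .
$$
For $p\le3/2$, the right side is unbounded as $\ell\to\infty$. ∎
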